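# A Sharp Bound on Battery Cycling in Radial Optimal Power Flow with Energy Storage

Claude

*Autonomous unpublished manuscript*

**Abstract**—Batteries are expected to cycle because demand or cost fluctuates. We ask how often an optimally dispatched battery can cycle when nothing fluctuates. We use the lossless model of Chandy, Low, Topcu and Xu on a radial network, with time-invariant line limits and quadratic generation costs, and a linear penalty on each battery's unfilled capacity. Under constant demand and distinct penalty weights, we prove that the battery with the $j$th largest weight cycles at most $3^{j-1}$ times, whatever the horizon and the size of the network. For every choice of distinct weights, all batteries attain this bound together on a suitable star network, with cycles of almost full depth. We also find the exact worst case when demand has a given number of sharp drops, and when weights coincide and ties between optimal solutions are broken by least squares.

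## I. INTRODUCTION

Chandy, Low, Topcu and Xu [1] added batteries to the optimal power flow problem, together with a cost that penalizes low battery levels. For one generator and one load, they showed that the optimal level rises once and falls once, provided demand does not fall too fast. They expected a similar structure in networks, although one of their meshed examples with varying demand has a battery that cycles several times.

Since cycling wears batteries out, it is natural to ask how much of it the optimization creates by itself. *If demand and costs are constant, how many times can a battery be charged and discharged?*

We answer this for radial networks with linear battery costs $\alpha_i(B_i-b_i)$, the form used in the examples of [1]. With $n$ distinct weights $\alpha_i$, the worst case for the battery of smallest weight is exactly $3^{n-1}$. The cause is an echo. A battery that stops charging, or starts discharging, lowers the price. A smaller and faster battery sells before this drop and buys back after it, creating two further drops. One drop has become three, and the next battery responds to each of them. We prove that no radial network can do worse.

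Later work on storage in networks has treated AC power flow [2], placement [3], marginal value [4], and monotonicity of optimal policies on two buses [5]. Multiplier conditions for a single store are developed in [6], and fleets of power-limited stores are scheduled in [7], [8]. We know of no earlier sharp count of cycles for interacting stores. Exponential behavior of minimum-cost flow algorithms on specially built graphs goes back to Zadeh [9], and the size of optimal controls for linear fluid networks with holding costs is discussed in [10]. Our multiplier conditions are those of [1], [6], and the cut argument in Lemma 2 is of a kind familiar from the comparative statics of network flows [11]. The new ingredients are a recursive subdivision of the time–price plane and a matching construction.

In Section II, we state the model and define the cycle count. In Section III, we prove the upper bound for radial networks. In Section IV, we show that stars attain it. Section V concludes.

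## II. MODEL AND PROBLEM FORMULATION

The nodes consist of generation nodes $\mathcal G$ and demand nodes $\mathcal D$. On a tree, any line flows can be realized by voltage angles in the linearized model of [1], so we work with the flows directly. In period $t=1,\dots,T$, the flow from $v$ to a neighbor $w$ satisfies

$$f_{vw}(t)=-f_{wv}(t)\le \bar q_{vw}. \tag{1}$$

Node $i\in\mathcal G$ generates $g_i(t)$ and stores $b_i(t)$. Its charging rate is $u_i(t):=b_i(t)-b_i(t-1)$, where $b_i(0)\in[0,B_i]$ is given. Node $k\in\mathcal D$ demands $d_k(t)$. Setting $g=u=0$ on $\mathcal D$ and $d=0$ on $\mathcal G$, we require

$$g_v(t)-u_v(t)-d_v(t)=\sum_w f_{vw}(t), \tag{2}$$

$$g_i(t)\ge0,\qquad 0\le b_i(t)\le B_i. \tag{3}$$

The problem is

**OPF-S**

$$\min\ \sum_{t=1}^T\sum_{i\in\mathcal G}\Big\{\tfrac12\gamma_i g_i(t)^2+\alpha_i\big(B_i-b_i(t)\big)\Big\}\quad\text{s.t. (1), (2), (3)}.$$

We assume throughout:

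- **A0:** The network is a tree. The parameters $\gamma_i>0$, $\alpha_i>0$ and $\bar q_{vw}\ge0$ do not depend on time. Demands are nonnegative and the problem is feasible.

A *battery* is a node $i$ with $B_i>0$, and $\alpha_i$ is its *weight*. Let $a_1>\dots>a_K$ be the distinct weights. The $n_l$ batteries of weight $a_l$ form *tier* $l$. Define

$$P_1:=1,\qquad P_l:=\prod_{k<l}(2n_k+1).$$

*Step* $t$, for $1\le t<T$, is the passage from period $t$ to $t+1$. It is a *shock* if, for some battery $i$,

$$\gamma_i\sum_{k\in\mathcal D}[d_k(t)-d_k(t+1)]^+\ge\alpha_i .$$

Constant demand has no shocks. For one generator and one load, the absence of shocks is assumption A1 of [1] for these costs.

A *valley* of battery $i$ is a pair $s<s'$ with $u_i(s)<0<u_i(s')$ and $u_i=0$ strictly between them. The *cycle count* $N_i$ is one plus the number of valleys. Thus $N_i=1$ means that $b_i$ is unimodal.

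Batteries of equal weight may be able to pass energy back and forth at no cost, so a bound requires a tie-breaking rule. We call an optimal solution *canonical* if it minimizes $\sum_{i,t}u_i(t)^2$ among optimal solutions. This determines the battery levels uniquely.

**Notations.** We write $\Delta x(t):=x(t+1)-x(t)$ and $[x]^+:=\max(x,0)$. Intervals of periods consist of consecutive integers and may be empty. Their length is their cardinality.

## III. RADIAL NETWORK CASE

### A. Optimality conditions

OPF-S is a convex quadratic program. Fix optimal multipliers $\lambda_v(t)$ for (2), which we call prices. Put $\lambda_v(T+1):=0$ and $\delta_v(t):=\lambda_v(t)-\lambda_v(t+1)$. A feasible point is optimal if and only if the following hold for all generators, lines and batteries:

$$g_i(t)=[\lambda_i(t)]^+/\gamma_i, \tag{4}$$

$$\lambda_v(t)<\lambda_w(t)\ \Rightarrow\ f_{vw}(t)=\bar q_{vw}, \tag{5}$$

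$$b_i(t)<B_i\Rightarrow\delta_i(t)\ge\alpha_i,\qquad b_i(t)>0\Rightarrow\delta_i(t)\le\alpha_i. \tag{6}$$

The optimal set is therefore a polyhedron on which $g$ is fixed. A flow $f_{vw}(t)$ is fixed unless $\lambda_v(t)=\lambda_w(t)$, and a level $b_i(t)$ is fixed unless $\delta_i(t)=\alpha_i$.

Let $\eta_v(t)$ be multipliers for (2) in the minimization of $\frac12\sum u_i(t)^2$ over this polyhedron. The Lagrangian of that problem has derivative $\eta_v(t)-\eta_w(t)$ in a free flow. For $t<T$, it has derivative $\eta_i(t)-\eta_i(t+1)-\Delta u_i(t)$ in a free level. Order the pairs $\Lambda_v(t):=(\lambda_v(t),\eta_v(t))$ lexicographically. The two sets of optimality conditions show that a canonical solution satisfies

$$\Lambda_v(t)<\Lambda_w(t)\ \Rightarrow\ f_{vw}(t)=\bar q_{vw}, \tag{7}$$

and, for $t<T$,

$$\Lambda_i(t)-\Lambda_i(t+1)\ \begin{cases}\ge(\alpha_i,\Delta u_i(t))&\text{if } b_i(t)<B_i,\\ \le(\alpha_i,\Delta u_i(t))&\text{if } b_i(t)>0.\end{cases} \tag{8}$$

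### B. Cycle bound

*Theorem 1:* Suppose A0 holds and there are $m$ shocks. In a canonical solution, every battery $i$ of tier $l$ satisfies

$$N_i\le(m+1)P_l .$$

If the weights are distinct, this holds in every optimal solution and reads $N_i\le(m+1)3^{l-1}$.

For a given $m$, the bound does not involve the horizon, the capacities, the initial levels or the shape of the tree. It also ignores all batteries of equal or smaller weight.

### C. Proof

Fix a canonical solution, or any optimal solution if the weights are distinct. The first lemma shows that the relevant prices are positive.

*Lemma 1:* If battery $i$ has $b_i(t)<B_i$ with $1\le t<T$, then $\lambda_i(t+1)>0$.

*Proof:* Take a counterexample with $t$ largest, and let $S:=\{v:\lambda_v(t+1)\le0\}$. If a battery $k\in S$ were not full at $t+1$, then (6) would give $\lambda_k(t+2)<0$. This contradicts either $\lambda_k(T+1)=0$ or the choice of $t$. Hence $u_k(t+1)\ge0$ on $S$, and $u_i(t+1)>0$.

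In period $t+1$, no node of $S$ generates, by (4). Every line leaving $S$ carries a nonnegative outward flow, by (5). Summing (2) over $S$ gives a contradiction. ∎

Call a battery $i$ a *witness* for battery $v$ at step $t$ if

$$\Delta u_i(t)<0,\qquad \lambda_i(t)\ge\lambda_v(t),\qquad \lambda_i(t+1)\le\lambda_v(t+1). \tag{9}$$

We allow $i=v$. The first inequality forces $b_i(t)>0$, so a witness satisfies

$$\delta_v(t)\le\delta_i(t)\le\alpha_i. \tag{10}$$

The next lemma attributes a fall in price to a witness.

*Lemma 2:* If step $t$ is not a shock and battery $v$ has $b_v(t)<B_v$, then $v$ has a witness at step $t$. If also $\Delta u_v(t)\ge0$, it has a witness of weight greater than $\alpha_v$.

*Proof:* Consider first a canonical solution. Let

$$S:=\{w:\ \Lambda_w(t)\ge\Lambda_v(t),\ \ \Lambda_w(t+1)\le\Lambda_v(t+1)\},$$

which contains $v$. Take a line from $w\in S$ to $w'\notin S$. Either $\Lambda_{w'}(t)<\Lambda_w(t)$ or $\Lambda_{w'}(t+1)>\Lambda_w(t+1)$. By (7), the flow $f_{ww'}$ is at its minimum in period $t$ or at its maximum in period $t+1$. In both cases $\Delta f_{ww'}(t)\ge0$. Summing (2) over $S$ gives

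$$\sum_{w\in S}\Delta u_w(t)\le\sum_{w\in S}\Delta g_w(t)+\sum_{k\in\mathcal D}[d_k(t)-d_k(t+1)]^+ .$$

By (6), $\delta_v(t)\ge\alpha_v$. Hence prices fall throughout $S$, and $\Delta g_w(t)\le0$ there. Lemma 1 and (4) give $\Delta g_v(t)\le-\alpha_v/\gamma_v$. Since the step is not a shock, the right-hand side is negative. So some battery $i\in S$ has $\Delta u_i(t)<0$, and it is a witness.

By (8) and the definition of $S$,

$$(\alpha_v,\Delta u_v(t))\le\Lambda_v(t)-\Lambda_v(t+1)\le\Lambda_i(t)-\Lambda_i(t+1)\le(\alpha_i,\Delta u_i(t)).$$

If $\Delta u_v(t)\ge0$, this forces $\alpha_i>\alpha_v$.

For an arbitrary optimal solution with distinct weights, the same argument with $\lambda$ and (5), in place of $\Lambda$ and (7), produces a witness $i$. By (6) and (10), $\alpha_i\ge\alpha_v$. If $\Delta u_v(t)\ge0$, then $i\ne v$, so the inequality is strict. ∎

We now subdivide the time–price plane. For $C\subseteq\{1,\dots,T\}\times\mathbb R$, let

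$$I_v(C):=\{t:(t,\lambda_v(t))\in C\}.$$

Step $t$ of $v$ *lies in* $C$ if $t,t+1\in I_v(C)$. We call $C$ an *$l$-cell* if every battery $v$ with $\alpha_v\le a_l$ satisfies:

- **C1:** $I_v(C)$ is an interval, and no step of $v$ lying in $C$ is a shock.
- **C2:** If step $t$ of $v$ lies in $C$ and $b_v(t)<B_v$, then every witness $i$ for $v$ at that step has $\alpha_i\le a_l$, and step $t$ of $i$ lies in $C$.

The next lemma says that, within such a cell, each battery of tier $l$ can act as a witness only along two straight lines of slope $-a_l$.

*Lemma 3:* Let $C$ be an $l$-cell, and put $y_v(t):=\lambda_v(t)+a_lt$.

1) For each battery with $\alpha_v\le a_l$, $y_v$ is nondecreasing on $I_v(C)$.
2) For each battery with $\alpha_v=a_l$, $u_v$ is nonincreasing on $I_v(C)$.
3) If $l<K$, there is a set $X$ of at most $2n_l$ numbers such that, for each component $J$ of $\mathbb R\setminus X$, the set $C_J:=\{(t,x)\in C:x+a_lt\in J\}$ is an $(l+1)$-cell.

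*Proof:* Let step $t$ of $v$ lie in $C$, with $\alpha_v\le a_l$. If $b_v(t)=B_v$, then $\delta_v(t)\le a_l$ by (6), and $u_v(t)\ge0\ge u_v(t+1)$. If $b_v(t)<B_v$, then Lemma 2, C2 and (10) give $\delta_v(t)\le a_l$. When $\alpha_v=a_l$, the second part of Lemma 2 and C2 also give $\Delta u_v(t)<0$. This proves 1) and 2).

For each battery $i$ of tier $l$ with $I_i(C)=[s,e]$ nonempty, put $y_i(s)$ and $y_i(e)$ into $X$. We claim that

$$s\le t<e,\ \ \Delta u_i(t)<0\quad\Rightarrow\quad y_i(t)\in X\ \text{ or }\ y_i(t+1)\in X. \tag{11}$$

Indeed, $u_i(t)>0$ or $u_i(t+1)<0$. In the first case, 2) gives $u_i>0$ on $[s,t]$, so the battery is not full on $[s,t-1]$. By (6) and 1), $y_i$ is constant on $[s,t]$. In the second case, $u_i<0$ on $[t+1,e]$, so the battery is not full there and $y_i$ is constant on $[t+1,e]$. This proves (11).

Property C1 for $C_J$ follows from 1). For C2, suppose that $\alpha_v\le a_{l+1}$, that step $t$ of $v$ lies in $C_J$, and that $b_v(t)<B_v$. Let $i$ be a witness. By C2 for $C$, we have $\alpha_i\le a_l$, and step $t$ of $i$ lies in $C$. By (9) and 1),

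$$y_v(t)\le y_i(t)\le y_i(t+1)\le y_v(t+1).$$

The outer terms belong to $J$, so the inner ones do too. Thus step $t$ of $i$ lies in $C_J$. Since $J$ misses $X$, (11) rules out $\alpha_i=a_l$. ∎

*Proof of Theorem 1:* The shocks divide the periods into $m+1$ intervals $I$, and each $I\times\mathbb R$ is a 1-cell. Applying Lemma 3 repeatedly gives a family with at most $(m+1)P_l$ $l$-cells for each $l$. A *cut* of order $l$ is a pair $(C,c)$, where $C$ is one of these $l$-cells and $c$ belongs to its set $X$.

Fix a battery $v$ of tier $j$. The number of cuts of order less than $j$ is at most

$$(m+1)\sum_{l<j}2n_lP_l=(m+1)(P_j-1).$$

Let $(s,s')$ be a valley of $v$ for which step $s$ is not a shock. This step lies in a 1-cell of the family. Since $\Delta u_v(s)>0$, Lemma 3(2) shows that it lies in no $j$-cell. So, for some $l<j$, it lies in an $l$-cell $C$ of the family but in none of the sets $C_J$. There is then a cut $(C,c)$ with

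$$y_v(s)\le c\le y_v(s+1),\qquad\text{where } y_v(t)=\lambda_v(t)+a_lt.$$

Assign the valley to such a cut.

Suppose two valleys $(s_1,s_1')$ and $(s_2,s_2')$, with $s_1<s_1'<s_2$, receive the same cut. Then $y_v(s_1+1)\ge c\ge y_v(s_2)$. By C1 and Lemma 3(1), $y_v$ is constant on $[s_1+1,s_2]$, which contains $s_1'$ and $s_1'+1$. Hence $\delta_v(s_1')=a_l>\alpha_v$, and (6) gives $b_v(s_1')=0$. This contradicts $u_v(s_1')>0$.

So each cut receives at most one valley. At most $m$ further valleys begin at a shock. Therefore

$$N_v\le 1+m+(m+1)(P_j-1)=(m+1)P_j. \qquad ∎$$

## IV. STAR NETWORK CASE

### A. Sharpness

*Theorem 2:* Let $\alpha_1,\dots,\alpha_n>0$, an integer $m\ge0$, and $\varepsilon\in(0,\frac12)$ be given. There is an instance satisfying A0 with the following properties.

1) The network is a star with one load, $n$ batteries of these weights, and one further generator without storage. Demand is constant apart from exactly $m$ shocks.
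2) In every optimal solution, each battery $i$ of tier $l$ makes at least $(m+1)P_l$ successive round trips from below $\varepsilon B_i$ to above $(1-\varepsilon)B_i$ and back.

Thus Theorem 1 is exact for every vector of weights. Only their ordering matters. Under constant demand, the worst case over all instances jumps from $1$ to $3^{n-1}$ when $n$ equal weights are separated by arbitrarily small amounts.

The construction rests on an idealized star in which the generators at the battery nodes are switched off:

**OPF-Q**

$$\min\ \sum_{t=1}^L\Big\{\tfrac12p(t)^2-\sum_i\alpha_ib_i(t)\Big\},\qquad p(t):=\sum_iu_i(t),$$

$$\text{s.t.}\quad |u_i(t)|\le F_i,\qquad 0\le b_i(t)\le B_i:=\tau_iF_i,\qquad b_i(0)=b_i(L)=0.$$

Here $F_i$ is a line limit, and the *duration* $\tau_i$ is the time needed to fill battery $i$. Up to a constant, $p$ is both the output of the remaining generator and the price at the center. Put $\delta(t):=p(t)-p(t+1)$ for $t<L$.

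**Example 1: A ternary counter.**

For specially chosen weights, the solution is explicit. Let $L=3^n$, $F_i=(2L)^{n-i}$, $\alpha_i=2F_i$ and $\tau_i=3^{n-i}$. Write $t-1$ in base three with digits $s_1,\dots,s_n$, most significant first. Then $u_i^*(t)=F_i(1-s_i)$ is optimal: battery $i$ charges, waits or discharges according to the $i$th digit of the clock. Table I shows the case $n=2$.

TABLE I: OPTIMAL SOLUTION OF EXAMPLE 1 FOR $n=2$

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $b_1^*$ | 18 | 36 | 54 | 54 | 54 | 54 | 36 | 18 | 0 |
| $b_2^*$ | 1 | 1 | 0 | 1 | 1 | 0 | 1 | 1 | 0 |
| $p$ | 19 | 18 | 17 | 1 | 0 | −1 | −17 | −18 | −19 |

To verify optimality, note that a step which increments digit $k$ has $\delta=F_k-2\sum_{j>k}F_j\in[F_k/2,F_k]$. Fix $i$ and put $W=3\tau_i$. The derivative of the objective in $b_i(t)$, for $0<t<L$, is $\delta(t)-\alpha_i$. It exceeds $(W-1)\alpha_i$ when $W$ divides $t$, and lies in $[-\alpha_i,0)$ otherwise.

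Now $b_i^*$ vanishes at multiples of $W$. Any feasible $b_i$ satisfies $b_i(t)\le b_i^*(t)+b_i(\hat t)$, where $\hat t$ is the multiple nearest to $t$. Each multiple is nearest to at most $W-1$ other times. Hence $\sum_t(\delta(t)-\alpha_i)(b_i(t)-b_i^*(t))\ge0$, which proves optimality by convexity.

### B. Arbitrary weights

When the weights are close together, we must follow price drops that are spread over many periods.

By strict convexity, $p$ is the same in all optimal solutions of OPF-Q. There are prices $\lambda_i(t)$ for which every optimal solution satisfies (6) for $1\le t<L$, together with

$$\lambda_i(t)>p(t)\Rightarrow u_i(t)=F_i,\qquad \lambda_i(t)<p(t)\Rightarrow u_i(t)=-F_i. \tag{12}$$

If $\Delta u_i(t)<0$, then $b_i(t)>0$, and (12) gives $\lambda_i(t)\ge p(t)$ and $\lambda_i(t+1)\le p(t+1)$. The case $\Delta u_i(t)>0$ is symmetric. With (6), we obtain

$$\Delta u_i(t)<0\Rightarrow\delta(t)\le\alpha_i,\qquad \Delta u_i(t)>0\Rightarrow\delta(t)\ge\alpha_i. \tag{13}$$

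Since $\delta=-\sum_i\Delta u_i$, it follows that

$$0\le\delta(t)\le a_1. \tag{14}$$

The canonical solution of OPF-Q has a further property:

$$\Delta u_k(t)>0\ \Rightarrow\ \Delta u_i(t)<0\ \text{ for some } i \text{ with } \alpha_i>\alpha_k. \tag{15}$$

Indeed, (13) gives $\delta(t)\ge\alpha_k>0$, so some $i$ has $\Delta u_i(t)<0$ and $\alpha_i\ge\alpha_k$. If the weights were equal, we could raise $b_k(t)$ and lower $b_i(t)$ by the same small amount. This preserves feasibility and cost while reducing $\sum u^2$, a contradiction.

Give all batteries of tier $l$ the same line limit $\Phi_l$. For a large integer $M$, assign the decreasing powers $M^{n+K+1},\dots,M$ to the parameters in the order

$$L;\ \ \text{durations of tier }1;\ \ \Phi_1;\ \ \text{durations of tier }2;\ \ \Phi_2;\ \ \dots;\ \ \Phi_K,$$

and put $\Phi_0:=L$. Asymptotic notation refers to $M\to\infty$ with the weights fixed.

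An *$l$-plateau* is an interval of periods on which the canonical rate of every battery in tiers $1,\dots,l$ is constant. An *$l$-ramp* is an interval with $\delta(t)\ge a_l$ whenever it contains both $t$ and $t+1$.

*Lemma 4:* For large $M$ and each $l=0,\dots,K$, the periods can be partitioned into $P_{l+1}$ $l$-plateaus alternating with $P_{l+1}-1$ $l$-ramps, all of length $\Omega(\Phi_l)$. Moreover, in every optimal solution, each battery of tier $l\ge1$ is full at some time in each plateau of partition $l-1$, and empty at some time in each of its ramps.

*Proof:* For $l=0$, take the whole horizon as one plateau. Suppose partition $l-1$ has been constructed. Fix a battery of tier $l$ and drop its index, so that $F=\Phi_l=o(\tau)$ and $\tau=o(\Phi_{l-1})$. Put

$$y(t):=\lambda(t)+a_lt,\qquad z(t):=p(t)+a_lt.$$

*(a) The battery empties in each ramp.* On an $(l-1)$-ramp, $z$ is strictly decreasing. If $b>0$ throughout the ramp, then $y$ is nondecreasing there by (6), so $y-z$ is strictly increasing. By (12), the ramp consists of a run with $u=-F$, at most one further period, and a run with $u=F$. Its length is then at most $2\tau+1$, a contradiction. This applies to every optimal solution.

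*(b) The battery fills in each plateau.* Let $I=[s,e]$ be a plateau of partition $l-1$, and consider the canonical solution. On $I$, the price $p$ varies by at most $2nF$, and (15) shows that every rate in tier $l$ is nonincreasing. So $I$ splits into consecutive intervals $I^+,J^+,I^0,J^-,I^-$ on which, respectively,

$$u=F,\qquad 0<u<F,\qquad u=0,\qquad -F<u<0,\qquad u=-F.$$

Clearly $|I^\pm|\le\tau$. On the three middle intervals, $\lambda=p$ by (12). If $t$ and $t+1$ both belong to $J^+$, or both to $J^-$, then $0<b(t)<B$, so $\delta(t)=a_l$. Thus $J^\pm$ are $l$-ramps, and the bound on the variation of $p$ gives $|J^\pm|=O(F)$.

It follows that $|I^0|=\Omega(\Phi_{l-1})$. The same bound on $p$ then gives a step within $I^0$ with $\delta(t)<a_l$. As $\lambda=p$ there, (6) forces $b(t)=B$ in every optimal solution. In the canonical solution, the battery is full throughout $I^0$.

*(c) We have $|I^\pm|=\Theta(\tau)$.* Put $\mu:=|I^+|$ and $t^*:=s+\mu$. Since $u(t^*)<F$, we have $y(t^*)\le z(t^*)$. Let $t_0$ be the last time before $s$ at which the battery is empty. Either $s=1$ and $t_0=0$, or $t_0$ lies in the preceding ramp, by (a). As $b>0$ on $[t_0+1,t^*-1]$, the function $y$ is nondecreasing on $[t_0+1,t^*]$.

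Suppose $u(t)>0$ with $t_0<t<s$. Then (12) gives $z(t)\le y(t)\le y(t^*)\le z(t^*)$. The ramp property and (14) give

$$z(t)\ge z(s-1)+(a_{l-1}-a_l)(s-1-t),\qquad z(t^*)\le z(s-1)+a_l(\mu+1).$$

So there are only $O(\mu+1)$ such periods $t$. The battery needs at least $\tau$ charging periods between $t_0$ and $I^0$, whence

$$\tau\le O(\mu+1)+\mu+|J^+|.$$

Since $|J^+|=o(\tau)$, we get $\mu=\Omega(\tau)$. The reversal $b(t)\mapsto b(L-t)$, applied to all batteries, preserves OPF-Q and carries plateaus and ramps to plateaus and ramps. The same argument therefore gives $|I^-|=\Omega(\tau)$.

*(d) We have $|J^\pm|=\Theta(F)$.* From the last period of $I^+$ to the first of $I^0$, the rate $u$ falls by $F$. No other rate in tiers $1,\dots,l$ rises, and the remaining rates change by $o(F)$ in total. So $p$ falls by at least $F-o(F)$ in $|J^+|+1$ steps. By (14), $|J^+|=\Omega(F)$. The same holds for $J^-$.

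*(e) The next partition.* Each battery $i$ of tier $l$ supplies two $l$-ramps in $I$, of length $\Theta(\Phi_l)$, at distance $\Theta(\tau_i)$ from the two ends of $I$. The durations are distinct powers of $M$ strictly between $\Phi_l$ and $\Phi_{l-1}$. For large $M$, these $2n_l$ ramps are therefore disjoint and leave $2n_l+1$ gaps of length $\Omega(\Phi_l)$.

Every rate in tier $l$ is constant on each gap, so the gaps are $l$-plateaus. The old ramps are also $l$-ramps. This gives partition $l$, with $(2n_l+1)P_l=P_{l+1}$ plateaus. ∎

### C. Proof of Theorem 2

Fix $M$ as in Lemma 4, and place the load at the center of a star. Leaf $i=1,\dots,n$ has capacity $B_i$, initial level $0$, generation coefficient $\gamma_i=\Gamma\ge1$, and line limit $F_i$ in both directions. Leaf $0$ has $\gamma_0=1$ and $B_0=0$.

Take $T=(m+1)L$ and $D>a_1T+2\sum_iF_i$. Let demand equal $(m+1)D,mD,\dots,D$ on successive blocks of length $L$, and give the line to leaf $0$ the limit $(m+2)D$. Then A0 holds, and the shocks are exactly the $m$ steps between blocks.

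First restrict the problem by imposing $g_i=0$ for $i\ge1$, so that $g_0=d+\sum_iu_i>0$. We claim that, in an optimal solution, every battery is empty at the end $t$ of every block. Suppose $b_i(t)>0$. Let $t'\le t$ be the last charging period up to $t$. Let $t''>t$ be the first discharging period after $t$, or $T+1$ if there is none. Lowering $b_i$ slightly on $[t',t''-1]$ is feasible. With $g_0(T+1):=0$, it changes the cost at the rate

$$g_0(t'')-g_0(t')+\alpha_i(t''-t')\le-D+2\sum_kF_k+a_1T<0.$$

This proves the claim.

Each battery's rates thus sum to zero over each block, so the constant demand in a block only adds a constant to the cost. The restricted problem separates into $m+1$ copies of OPF-Q. By Lemma 4, in each of its optimal solutions, every battery of tier $l$ goes from empty to full and back at least $(m+1)P_l$ times.

Now remove the restriction and let $\Gamma\to\infty$. The feasible set is compact and independent of $\Gamma$. The optimal cost is at most the restricted optimum, and all cost terms are nonnegative, so $g_i\to0$ for $i\ge1$. Every limit point of optimal solutions is therefore optimal for the restricted problem. Hence, for large finite $\Gamma$, the levels $b_i$ in any optimal solution differ by less than $\varepsilon B_i$ from those in some restricted optimum. ∎

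## V. CONCLUSION

We have determined the worst-case number of battery cycles in the model of [1], on radial networks with linear battery costs and time-invariant generation costs and line limits. With $m$ shocks and least-squares tie-breaking, it is exactly $(m+1)\prod_{k<l}(2n_k+1)$ for a battery of tier $l$. This cycling need not appear as oscillation in generation. By (14), the generator in OPF-Q never increases its output, even while the batteries cycle exponentially often.

The tree assumption served only to eliminate voltage angles, so Theorem 1 also holds on any graph whose line flows can be chosen independently. Our results do not cover meshed networks governed by voltage angles, nonlinear battery costs, or losses. The extremal instances also use batteries of very different sizes. How the count changes when sizes are comparable remains open.

## REFERENCES

[1] K. M. Chandy, S. H. Low, U. Topcu, and H. Xu, "A simple optimal power flow model with energy storage," in *Proc. IEEE Conference on Decision and Control*, 2010.

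[2] D. Gayme and U. Topcu, "Optimal power flow with large-scale storage integration," *IEEE Transactions on Power Systems*, vol. 28, no. 2, 2013.

[3] C. Thrampoulidis, S. Bose, and B. Hassibi, "Optimal placement of distributed energy storage in power networks," *IEEE Transactions on Automatic Control*, vol. 61, no. 2, 2016.

[4] S. Bose and E. Bitar, "The marginal value of networked energy storage," arXiv:1612.01646, 2016.

[5] A. Bhattacharya, J. P. Kharoufeh, and B. Zeng, "Structured storage policies for energy distribution networks," *IISE Transactions*, 2018.

[6] J. R. Cruise, R. J. Gibbens, and S. Zachary, "Optimal control of storage for arbitrage, with applications to energy systems," arXiv:1307.0800, 2013.

[7] J. Cruise and S. Zachary, "Optimal scheduling of energy storage resources," arXiv:1808.05901, 2018.

[8] S. Zachary, S. Tindemans, M. Evans, J. Cruise, and D. Angeli, "Scheduling of energy storage," arXiv:2006.16979, 2020.

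[9] N. Zadeh, "A bad network problem for the simplex method and other minimum cost flow algorithms," *Mathematical Programming*, vol. 5, 1973.

[10] L. Fleischer and J. Sethuraman, "Efficient algorithms for separated continuous linear programs: The multicommodity flow problem with holding costs and extensions," *Mathematics of Operations Research*, vol. 30, no. 4, pp. 916–938, 2005.

[11] F. Granot and A. F. Veinott, Jr., "Substitutes, complements and ripples in network flows," *Mathematics of Operations Research*, vol. 10, no. 3, 1985.
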